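\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}[1]{\mathbb{E}\left(#1\right)}
\newcommand{\EC}[2]{\mathbb{E}\left(#1\,\big|\,#2\right)}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\title{A Rounding Argument for Forecast Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For integrable forecasts and outcomes, Kr\"uger and Ziegel characterized when one mean forecast is at least as good as another under every Bregman scoring function. Their proof combines a mixture representation of scoring functions with a computation on joint distribution functions. We give a short, self-contained proof that needs neither. Rounding the subgradient to integers yields the desired inequality up to a constant that is the same for all scoring functions, and rescaling the score removes the constant. The argument allows arbitrary subgradients and infinite expected scores. Under the same integrability assumption, it also gives the convex order criterion for auto-calibrated forecasts and the characterization for expectiles.
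\end{abstract}

\section{Introduction}

Competing forecasts of the mean of a random variable $Y$ are usually ranked by their expected scores. Every convex function generates a suitable scoring function, known as a Bregman score \citep{Savage1971,Gneiting2011}, and different choices can produce different rankings. One forecast dominates another if it does at least as well under all of these choices. The main result of \citet[Theorem 2.1]{KZ2021} expresses dominance as an inequality between two functions of one real variable, each the sum of a variability term and a calibration term.

The substance of that result is a reduction from all Bregman scores to a one-parameter family of elementary scores. \citet{KZ2021} obtain the reduction from \citet[Theorem 1b and Corollary 1b]{Ehm2016}, who write each Bregman score with left-continuous subgradient as a Lebesgue--Stieltjes mixture of elementary scores; see \citet{Schervish1989} for binary outcomes. They then evaluate the expected elementary score by means of three lemmas and a calculation for expectiles. The recent treatment by \citet[Sections 2 and 3]{DW2026} evaluates this expectation directly for calibrated forecasts, but again takes the reduction from the mixture representation and Fubini's theorem. The simplest earlier route that we know thus consists of the mixture representation, Fubini's theorem and a direct evaluation.

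The present paper keeps the direct evaluation and replaces the reduction by a counting argument. The number of integers between two real numbers differs from their distance by at most one. Applied to the values of the subgradient, this fact shows that the score of a forecast $x$ at an outcome $y$ lies within $|y-x|$ of a plain sum of elementary scores and their left limits in the parameter. Since the error bound does not grow when the score is multiplied by a large number, it cannot affect dominance. No mixing measure is constructed, no Stieltjes integration by parts is performed, and no continuity of the subgradient is needed.

The ingredients have precedents. Approximating convex functions by sums of hinge functions is classical \citep{HLP1929}. For bounded losses and binary outcomes, threshold decompositions and approximations are used by \citet{Kleinberg2023} and \citet{Okoroafor2025}; see also \citet[Appendix D]{Liu2026} for a piecewise linear approximation on the unit interval. Removing an error term by homogeneity is a standard device in analysis \citep{Tao2007}. Our contribution is to combine rounding and rescaling into a proof of the dominance theorem, which treats unbounded variables and scores without any truncation.

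Section \ref{sec:mean} states the characterization and explains the argument. Sections \ref{sec:auto} and \ref{sec:exp} turn to auto-calibrated forecasts and to expectiles, and Section \ref{sec:disc} compares the approach with the earlier ones. The appendix contains the proofs. The whole proof of the main theorem is Lemma \ref{lem:round} together with the paragraph that opens Appendix \ref{app:proofs}.

\section{Characterizing Dominance of Mean Forecasts}\label{sec:mean}

Let $\phi:\R\to\R$ be convex, and let $\phi'(x)$ be any subgradient of $\phi$ at $x$. The associated Bregman score is
\begin{equation}\label{eq:score}
S(x,y)=\phi(y)-\phi(x)-\phi'(x)(y-x).
\end{equation}
It is non-negative, so expected scores are well defined in $[0,\infty]$. As in \citet{KZ2021}, the forecasts $X_A,X_B$ and the outcome $Y$ are integrable random variables on a common probability space. This assumption is in force throughout. We write $z_+=\max(z,0)$.

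\begin{defn}[Forecast dominance]\label{def:dom}
We say that $A$ \emph{dominates} $B$ if each score \eqref{eq:score} satisfies $\E{S(X_A,Y)}\le\E{S(X_B,Y)}$.
\end{defn}

\begin{thm}[Kr\"uger and Ziegel]\label{thm:mean}
Let $X_A$, $X_B$ and $Y$ be integrable. For $j\in\{A,B\}$ and $\theta\in\R$, put
\[
\psi_j(\theta)=\frac12\int_\theta^\infty\prob(X_j>w)\diff w+\frac12\,\E{\big(\EC{Y}{X_j}-X_j\big)\ind_{(X_j>\theta)}}.
\]
Dominance of $A$ over $B$ is equivalent to $\psi_A\ge\psi_B$ on $\R$.
\end{thm}

The choice $\phi(z)=(z-\theta)_+$, $\phi'(z)=\ind_{(z>\theta)}$ in \eqref{eq:score} gives the elementary score of \citet{Ehm2016},
\begin{equation}\label{eq:elem}
T_\theta(x,y)=(y-\theta)_+-(x-\theta)_+-(y-x)\ind_{(x>\theta)}.
\end{equation}
The two summands of $\psi_j(\theta)$ come from the last two terms of \eqref{eq:elem}. The task is therefore to pass from the scores $T_\theta$ to a general $S$.

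For this we need only two basic facts: $\phi'$ is non-decreasing, and $\phi(y)-\phi(x)=\int_x^y\phi'(t)\diff t$. Both follow from the subgradient inequalities
\[
\phi'(s)(t-s)\le\phi(t)-\phi(s)\le\phi'(t)(t-s),\qquad s<t,
\]
the second by summing over a partition to obtain lower and upper Riemann sums. Hence
\begin{equation}\label{eq:area}
S(x,y)=\int_x^y\big(\phi'(t)-\phi'(x)\big)\diff t=\int_{\min(x,y)}^{\max(x,y)}|\phi'(t)-\phi'(x)|\diff t.
\end{equation}
Replacing $\phi'$ by its integer part changes \eqref{eq:area} by at most $|y-x|$. The integer part is a staircase, and each unit step contributes some $T_\theta$ or its left limit in $\theta$. If $A$ is at least as good as $B$ under every $T_\theta$, it follows that
\[
\E{S(X_A,Y)}\le\E{S(X_B,Y)}+\mathbb{E}|Y-X_A|+\mathbb{E}|Y-X_B|.
\]
The same inequality holds for $nS$. Dividing by $n$ and letting $n\to\infty$ removes the last two terms. Lemma \ref{lem:round} carries out these steps.

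\begin{exmp}\label{ex:sign}
Let $\phi(z)=|z|$ with $\phi'(0)=0$. Then $S(x,1)=2$ for $x<0$, whereas $S(0,1)=1$. This score is included in Definition \ref{def:dom}, but it is not a mixture of the $T_\theta$. Indeed, $T_\theta(x,1)$ decreases to $T_\theta(0,1)$ as $x\uparrow0$, and a finite-valued mixture inherits this convergence. The rounding argument does cover the score: here $\phi'=-1+\ind_{[0,\infty)}+\ind_{(0,\infty)}$ is already a staircase with two unit steps. For the analogous issue with binary outcomes, see \citet[Appendix C]{GT2025}.
\end{exmp}

\section{Dominance under Auto-Calibration}\label{sec:auto}

A forecast $X$ is called \emph{auto-calibrated} when $\EC{Y}{X}=X$ almost surely. We call $X_A$ \emph{greater in convex order} than $X_B$ when $\E{\phi(X_A)}\ge\E{\phi(X_B)}$ for each convex $\phi:\R\to\R$. These expectations exist in $(-\infty,\infty]$ because $\phi$ has an affine minorant. The next statement is Theorem 3.1 of \citet{KZ2021}.

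\begin{thm}[Kr\"uger and Ziegel]\label{thm:auto}
For auto-calibrated forecasts of an integrable outcome, dominance of $A$ over $B$ is equivalent to $X_A$ being greater in convex order than $X_B$.
\end{thm}

The original proof appeals to a separate characterization of convex order by integrated survival functions. Here that classical fact is a second application of Lemma \ref{lem:round}, in which the constant $\E{Y}$ serves as a forecast of $X_j$.

\section{Dominance of Expectile Forecasts}\label{sec:exp}

For the expectile at level $\tau\in(0,1)$, dominance is defined as in Definition \ref{def:dom}, with the scores $|\ind_{(y<x)}-\tau|\,S(x,y)$ in place of $S(x,y)$. A bounded non-negative weight does not disturb the rounding argument, so we also obtain the general version of the characterization \citep[Theorem A.4]{KZ2021}.

\begin{thm}[Kr\"uger and Ziegel]\label{thm:exp}
Let $X_A$, $X_B$ and $Y$ be integrable, let $\tau\in(0,1)$, and put
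\begin{align*}
\psi_j^\tau(\theta)&=\int_\theta^\infty\big(\tau\,\prob(X_j>w,Y>w)+(1-\tau)\,\prob(X_j>w,Y\le w)\big)\diff w\\
&\quad+\tau\,\E{(Y-X_j)_+\ind_{(X_j>\theta)}}-(1-\tau)\,\E{(X_j-Y)_+\ind_{(X_j>\theta)}}.
\end{align*}
Dominance of $A$ over $B$ for the $\tau$-expectile is equivalent to $\psi_A^\tau\ge\psi_B^\tau$ on $\R$.
\end{thm}

\section{Discussion}\label{sec:disc}

Compared with \citet{KZ2021}, our proof of Theorem \ref{thm:mean} dispenses with their three lemmas, the computation of joint distribution functions, the passage through expectiles and the imported representation theorem. Compared with the shorter route described in the introduction, the saving is in machinery. The measure $\diff\phi'$, the Taylor formula with Stieltjes remainder and the interchange of that integral with the expectation give way to a count of integers and a non-negative series. That route also needs a supplementary, though routine, argument for scores such as the one in Example \ref{ex:sign}.

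The rounding argument relies on $\mathbb{E}|Y-X_j|<\infty$, which the hypotheses of the theorem provide. It does not yield the exact mixture representation or the uniqueness of the mixing measure. Those results of \citet{Ehm2016} remain useful for interpreting a particular score, but dominance can be characterized without them.

\appendix
\section*{Appendix}

\section{Reduction to Elementary Scores}\label{app:lemma}

Theorem \ref{thm:mean} uses the following lemma with $W_1=W_2=1$ and $V_1=V_2=Y$. The general form has the same proof and covers the other two theorems.

\begin{lem}\label{lem:round}
For $i=1,2$, let $U_i$ and $V_i$ be integrable random variables, and let $W_i$ be a random variable with values in $[0,1]$. If the inequality
\[
\E{W_1S(U_1,V_1)}\le\E{W_2S(U_2,V_2)}
\]
holds for every $S=T_\theta$, $\theta\in\R$, then it holds for every score $S$ in \eqref{eq:score}.
\end{lem}

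\begin{proof}
For non-decreasing $g:\R\to\R$, write
\[
R_g(x,y)=\int_{\min(x,y)}^{\max(x,y)}|g(t)-g(x)|\diff t,\qquad
L_i(g)=\E{W_iR_g(U_i,V_i)}\in[0,\infty].
\]
By \eqref{eq:area}, it suffices to show that $L_1(g)\le L_2(g)$ for all such $g$, and we are given this for $g=\ind_{(\theta,\infty)}$.

\emph{Unit steps.} The function $\ind_{[\theta,\infty)}$ is the pointwise limit of $\ind_{(\theta-1/n,\infty)}$. For these functions the integrand in $R_g$ is at most one, and $R_g(U_i,V_i)\le|V_i-U_i|$. By dominated convergence, the inequality extends to $\ind_{[\theta,\infty)}$. It is trivial for constants. Thus $L_1(h)\le L_2(h)$ for every non-decreasing $h:\R\to\{0,1\}$.

\emph{Rounding.} Given $g$, set $h_k(t)=\ind_{(g(t)\ge k)}$ for $k\in\Z$. Each $h_k$ is non-decreasing, and
\[
\sum_{k\in\Z}|h_k(t)-h_k(x)|=\big|\lfloor g(t)\rfloor-\lfloor g(x)\rfloor\big|
\]
differs from $|g(t)-g(x)|$ by at most one. Integrating over $t$ between $x$ and $y$, where only finitely many $k$ contribute, gives
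\[
\Big|R_g(x,y)-\sum_{k\in\Z}R_{h_k}(x,y)\Big|\le|y-x|.
\]
Put $c_i=\mathbb{E}|V_i-U_i|<\infty$. Since expectation commutes with non-negative sums,
\begin{equation}\label{eq:slack}
L_1(g)\le\sum_kL_1(h_k)+c_1\le\sum_kL_2(h_k)+c_1\le L_2(g)+c_1+c_2.
\end{equation}
No expectations are subtracted, so infinite values are allowed.

\emph{Rescaling.} The constants $c_i$ do not depend on $g$, and $L_i(ng)=nL_i(g)$ for $n\ge1$. Applying \eqref{eq:slack} to $ng$ gives $L_1(g)\le L_2(g)+(c_1+c_2)/n$. Let $n\to\infty$.
\end{proof}

\section{Proofs of the Theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:mean}]
Take expectations in \eqref{eq:elem}, where every term is integrable. The tail formula $\E{(X_j-\theta)_+}=\int_\theta^\infty\prob(X_j>w)\diff w$ and conditioning on $X_j$ give
\[
\E{T_\theta(X_j,Y)}=\E{(Y-\theta)_+}-2\psi_j(\theta).
\]
So $\psi_A\ge\psi_B$ says that $\E{T_\theta(X_A,Y)}\le\E{T_\theta(X_B,Y)}$ for all $\theta$. This is necessary for dominance because each $T_\theta$ has the form \eqref{eq:score}, and it is sufficient by Lemma \ref{lem:round}.
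\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:auto}]
Auto-calibration gives $2\psi_j(\theta)=\E{(X_j-\theta)_+}$. By Theorem \ref{thm:mean}, dominance is then equivalent to
\begin{equation}\label{eq:stoploss}
\E{(X_B-\theta)_+}\le\E{(X_A-\theta)_+}\quad\text{for all }\theta\in\R,
\end{equation}
which convex order implies. Conversely, assume \eqref{eq:stoploss}. Both forecasts have mean $m=\E{Y}$, so every score \eqref{eq:score} satisfies
\[
\E{S(m,X_j)}=\E{\phi(X_j)}-\phi(m).
\]
Hence $\E{S(m,X_B)}\le\E{S(m,X_A)}$ for each $S=T_\theta$. Lemma \ref{lem:round}, with $U_1=U_2=m$, $V_1=X_B$, $V_2=X_A$ and unit weights, extends this to all $S$. By the last display, $\E{\phi(X_B)}\le\E{\phi(X_A)}$ for all convex $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Let $v(z)=\tau z_+-(1-\tau)(-z)_+$. For $x>\theta$,
\[
\int_\theta^x\big(\tau\ind_{(y>w)}+(1-\tau)\ind_{(y\le w)}\big)\diff w=v(y-\theta)-v(y-x).
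\]
By Tonelli's theorem, the integral in $\psi_j^\tau(\theta)$ equals $\E{(v(Y-\theta)-v(Y-X_j))\ind_{(X_j>\theta)}}$. The other two terms add up to $\E{v(Y-X_j)\ind_{(X_j>\theta)}}$, so that
\[
\psi_j^\tau(\theta)=\E{v(Y-\theta)\ind_{(X_j>\theta)}}.
\]
If $x\le\theta$, then $T_\theta(x,y)=(y-\theta)_+$, which vanishes unless $y>x$. If $x>\theta$, then $T_\theta(x,y)=(\theta-y)_+$, which vanishes unless $y<x$. In both cases,
\[
|\ind_{(y<x)}-\tau|\,T_\theta(x,y)=\tau(y-\theta)_+-v(y-\theta)\ind_{(x>\theta)}.
\]
With $W_j=|\ind_{(Y<X_j)}-\tau|$, we obtain $\E{W_jT_\theta(X_j,Y)}=\tau\,\E{(Y-\theta)_+}-\psi_j^\tau(\theta)$. This shows that $\psi_A^\tau\ge\psi_B^\tau$ is necessary for dominance. Lemma \ref{lem:round}, applied to the triples $(X_A,Y,W_A)$ and $(X_B,Y,W_B)$, shows that it is sufficient.
\end{proof}

\end{document}
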